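# Location and design of a competitive facility: a short proof by capture zones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm chooses the site and the quality of one new facility. Each of finitely many consumers goes to the most attractive facility, and ties go to the newcomer. Plastria and Carrizosa showed that, for monotone and separately upper-semicontinuous attractions, a most profitable choice exists when distances are continuous and have compact balls. For a convex planar region and gauge distances, they also showed that any optimal choice capturing some demand solves a minmax problem on at most three consumers.

We give a short, self-contained proof of both results without adding any assumption. Existence follows from one observation: the set of sites from which a given quality captures a given group of consumers is either compact or the whole feasible region. The planar reduction follows by applying Radon's argument to the same sets.

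**Keywords:** Competitive location, Facility design, Existence, Efficient solutions, Minmax.

## 1 Introduction

A facility entering a market can win customers by being close to them or by offering high quality, and quality has a cost. When every consumer patronises only the most attractive facility, profit is discontinuous in both decisions. Neither decision need be bounded, and cost need not be continuous in quality. It is therefore not evident that a best decision exists.

Plastria and Carrizosa (2001), cited below as PC, settled this question for *novelty oriented* consumers, who resolve ties in favour of the new facility. Their main result is that, when distances are continuous with compact balls, a maximal profit solution exists (their Theorem 5) and is efficient for the two criteria of quality and captured demand (their Theorem 4). For a convex planar region and gauge distances, they then reduce the search for efficient solutions to subproblems on at most three consumers (their Theorem 8).

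Their existence proof is the only one we know at this level of generality. It inverts each attraction function, proves the inverses monotone and lower-semicontinuous, confines a family of minmax problems to compact sets, and analyses the best coverage as a function of quality. The planar step is drawn from the minquantile theory of Carrizosa and Plastria (1995), which builds on Helly's theorem and Z. Drezner (1982).

We work directly with the *zone* of sites from which a group of consumers is captured. The zone of one consumer is empty, a ball, or the whole feasible region. Nested nonempty zones therefore always have a common point, and this makes all four steps of the existence proof just listed unnecessary.

The ingredients have clear precedents. Running through the finitely many groups of consumers is an idea of PC. Capture discs are familiar in Euclidean models, see T. Drezner (1994). Attainment of a least parameter for nested compact convex sets is Lemma 1 of Amenta, Bern and Eppstein (1999); in that theory unbounded sets are first cut down to a compact domain, see Eppstein (2005). The bound of three comes from Radon's (1921) proof of Helly's theorem, which we write out in full and for which we claim no novelty. Our contribution is the shorter route.

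Section 2 states the model and Section 3 proves existence. Section 4 gives the planar reduction and, as an application, the finite candidate list for gravity attraction with Euclidean distances.

## 2 The profit-maximising model

Let $S$ be a nonempty topological space of feasible sites, for instance a subset of a metric space. Let $A$ be a finite set of consumers. Consumer $a$ has a weight $\omega_a>0$ and lies at distance $\mathrm{dist}_a(x)\in[0,+\infty[$ from the site $x$. A *feasible solution* is a pair $(\alpha,x)$ with quality $\alpha\ge\alpha_0$ and $x\in S$, where $\alpha_0>0$ is given.

A facility of quality $\alpha$ at distance $d$ exerts on $a$ an attraction $\mathcal A_a(\alpha,d)\in[0,+\infty]$. As in PC, we assume:

- **(A1)** for each $d\ge0$, $\mathcal A_a(\cdot,d)$ is nondecreasing and upper-semicontinuous;
- **(A2)** for each $\alpha\ge\alpha_0$, $\mathcal A_a(\alpha,\cdot)$ is nonincreasing and upper-semicontinuous.

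Let $\mu_a\in[0,+\infty]$ be the highest attraction exerted on $a$ by an existing facility. Under novelty orientation, the captured consumers and their total weight are

$$Capt(\alpha,x)=\{a\in A:\ \mathcal A_a(\alpha,\mathrm{dist}_a(x))\ge\mu_a\},\qquad CW(\alpha,x)=\sum_{a\in Capt(\alpha,x)}\omega_a .$$

Profit is $\Pi(\alpha,x)=\pi(\sigma(CW(\alpha,x)),\gamma(\alpha))$. The sales function $\sigma$ and the cost function $\gamma$ are strictly increasing, while $\pi$ is strictly increasing in sales and strictly decreasing in cost. None of the three is assumed continuous. All we use about profit is that

$$\alpha'\le\alpha\ \text{ and }\ CW(\alpha',x')\ge CW(\alpha,x)\quad\Longrightarrow\quad\Pi(\alpha',x')\ge\Pi(\alpha,x),\tag{1}$$

with a strict conclusion if one of the two inequalities on the left is strict. In that case $(\alpha',x')$ *dominates* $(\alpha,x)$. A feasible solution is *efficient* if no feasible solution dominates it.

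## 3 Existence and the bicriterion view

For $B\subseteq A$ and $\alpha\ge\alpha_0$, define the *zone* and the *threshold quality* of $B$ by

$$Z_B(\alpha)=\{x\in S:\ B\subseteq Capt(\alpha,x)\},\qquad q(B)=\inf\{\alpha\ge\alpha_0:\ Z_B(\alpha)\ne\emptyset\},$$

with $\inf\emptyset=+\infty$. Writing $Z_a$ for $Z_{\{a\}}$, we have $Z_B(\alpha)=\bigcap_{a\in B}Z_a(\alpha)$ and $Z_\emptyset(\alpha)=S$. By (A1), zones grow with $\alpha$.

**Theorem 1** *Suppose that every ball $\{x\in S:\mathrm{dist}_a(x)\le r\}$, with $a\in A$ and $r\ge0$, is compact and closed in $S$. Then, under novelty orientation, a maximal profit solution exists, and every such solution is efficient.*

The continuity of $\mathrm{dist}_a$ assumed by PC makes the balls closed, so their hypotheses imply ours.

**Proof.**
By (A2), the set $\{d\ge0:\mathcal A_a(\alpha,d)\ge\mu_a\}$ is empty, an interval $[0,r]$, or $[0,+\infty[$. Thus $Z_a(\alpha)$ is empty, a ball, or $S$. Consequently *every zone is closed, and is either compact or equal to $S$.*

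Let $q(B)<+\infty$. The zones $Z_B(\alpha)$ with $\alpha>q(B)$ are nonempty, closed and nested. Either they all equal $S$ or one of them is compact, and in both cases they have a common point $y_B$. For $a\in B$, (A1) gives

$$\mathcal A_a(q(B),\mathrm{dist}_a(y_B))\ \ge\ \limsup_{\alpha\downarrow q(B)}\mathcal A_a(\alpha,\mathrm{dist}_a(y_B))\ \ge\ \mu_a ,$$

so $(q(B),y_B)$ captures all of $B$.

Now take any feasible $(\alpha,x)$ and put $B=Capt(\alpha,x)$. Then $q(B)\le\alpha$, and (1) gives $\Pi(q(B),y_B)\ge\Pi(\alpha,x)$. The most profitable of the finitely many pairs $(q(B),y_B)$ is therefore optimal. Finally, by the strict form of (1), a dominated solution is never optimal. □

**Remark 2** Zones equal to $S$ do occur, so they cannot all be assumed compact. An example is the attraction $\max\{k_a\alpha,c_a(d)\}$ considered by PC, as soon as $k_a\alpha\ge\mu_a$. Note also that the efficiency assertion uses no hypothesis on the balls.

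**Remark 3** Novelty orientation is what makes the capture condition closed in $d$ and in $\alpha$, and it cannot be omitted. Take one site and one consumer, with $\omega_a=10$, $\mu_a=2$, $\alpha_0=1$, $\mathcal A_a(\alpha,d)=\alpha$ and $\Pi=CW-\alpha$. If ties go to the competitor, profit has supremum $8$ but never attains it. Other tie rules are studied in Section 5 of PC and are not pursued here.

## 4 The planar case

### 4.1 Arbitrary attraction and convex distances

Let $S\subseteq\mathbb R^2$ be convex and let each $\mathrm{dist}_a$ be convex. This covers distances given by norms or gauges, which may differ between consumers. Each $Z_a(\alpha)$, being empty, a ball or $S$, is then convex.

**Lemma 4** *Every nonempty $B\subseteq A$ has a nonempty subset $T$ with $|T|\le3$ and $q(T)=q(B)$.*

**Proof.**
Choose a minimal nonempty $T\subseteq B$ with $q(T)=q(B)$, and suppose that it has four distinct members $a_1,\dots,a_4$. By minimality there is a $\beta$ with $q(T\setminus\{a_i\})<\beta<q(T)$ for all $i$. Pick $z_i\in Z_{T\setminus\{a_i\}}(\beta)$.

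The conditions $\sum t_i=0$ and $\sum t_iz_i=0$ are three homogeneous linear equations in four unknowns, so they have a nonzero solution. Scale it so that its positive entries sum to $1$. Then

$$z:=\sum_{t_i>0}t_iz_i=\sum_{t_i<0}(-t_i)z_i$$

is written in two ways as a convex combination, with disjoint index sets. For each $a\in T$, the convex set $Z_a(\beta)$ contains $z_i$ for all indices except at most one. It therefore contains all the points of one of the two combinations, and hence contains $z$. Thus $z\in Z_T(\beta)$, contradicting $\beta<q(T)$. □

Let $\mathcal D_a(x)=\inf\{\alpha\ge\alpha_0:\ a\in Capt(\alpha,x)\}$ be the quality needed to capture $a$ from $x$. For nonempty $T\subseteq A$, consider

$$\min_{x\in S}\ \max_{a\in T}\ \mathcal D_a(x).\tag{$P_T$}$$

By (A1), for $\alpha\ge\alpha_0$ we have $\max_{a\in T}\mathcal D_a(x)\le\alpha$ exactly when $x\in Z_T(\alpha)$. So $(P_T)$ has value $q(T)$ and, when this value is finite, its set of optimal solutions is $Z_T(q(T))$.

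**Theorem 5** *Let $S\subseteq\mathbb R^2$ and all $\mathrm{dist}_a$ be convex, and let $(\alpha^*,x^*)$ be efficient.*

1. *If $Capt(\alpha^*,x^*)\neq\emptyset$, it has a nonempty subset $T$ with $|T|\le3$ such that $x^*$ solves $(P_T)$ and $\alpha^*$ is the optimal value.*
2. *If $Capt(\alpha^*,x^*)=\emptyset$, then $\alpha^*=\alpha_0$ and every pair $(\alpha_0,x)$ with $x\in S$ is efficient.*

**Proof.**
Put $B=Capt(\alpha^*,x^*)$. Then $q(B)=\alpha^*$, since a solution capturing $B$ at a lower quality would dominate $(\alpha^*,x^*)$.

If $B\ne\emptyset$, take $T$ from Lemma 4. Then $q(T)=\alpha^*$ and $x^*\in Z_B(\alpha^*)\subseteq Z_T(q(T))$, which proves part 1.

If $B=\emptyset$, then $\alpha^*=q(\emptyset)=\alpha_0$. By efficiency, no pair $(\alpha_0,x)$ captures anyone. All these pairs thus have the same quality and weight as $(\alpha^*,x^*)$, and are efficient too. □

Theorems 1 and 5 together give Theorems 4, 5 and 8 of PC.

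**Remark 6** In $\mathbb R^m$ the same proof gives $|T|\le m+1$. In their part 2, PC add the parenthetical gloss "$\mu_a\ge\mathcal A(\alpha_0,0)$ for all $a$". We omit it because it is not equivalent to empty capture, which may also occur when $S$ is far from all consumers.

### 4.2 Gravity attraction with Euclidean distances

This application is not needed for the results above. Let $S\subseteq\mathbb R^2$ be closed and convex, and let $\mathrm{dist}_a(x)=\|x-x_a\|$ be the Euclidean distance to the location $x_a$ of consumer $a$. Let $\mathcal A_a(\alpha,d)=k_a\alpha/d^p$, with $k_a,p>0$ and value $+\infty$ at $d=0$, and assume $0<\mu_a<+\infty$.

Put $\lambda_a=(\mu_a/k_a)^{1/p}$ and $d_a(x)=\lambda_a\|x-x_a\|$. Then $a$ is captured exactly when $d_a(x)^p\le\alpha$. For nonempty $T\subseteq A$, let $r_T$ be the value of

$$\min_{x\in S}\ \max_{a\in T}\ d_a(x).\tag{$Q_T$}$$

The objective is continuous and coercive, so a solution $s_T$ exists. It is unique, because the midpoint of two distinct solutions would be interior to every disc $\{d_a\le r_T\}$, $a\in T$, and would give a lower value.

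Put $\alpha_T=\max\{\alpha_0,r_T^p\}$. Call $T$ *irreducible* if $r_{T'}<r_T$ for every nonempty proper subset $T'$ of $T$.

**Theorem 7** *Under the assumptions of this subsection, fix $x_0\in S$. Let $\mathcal L$ consist of $(\alpha_0,x_0)$ and the pairs $(\alpha_T,s_T)$ with $T$ irreducible and $|T|\le3$. Then $\mathcal L$ contains a maximal profit solution, and it contains every efficient solution of quality greater than $\alpha_0$.*

**Proof.**
Let $(\alpha,x)$ be feasible and put $B=Capt(\alpha,x)$. If $B=\emptyset$, then $(\alpha_0,x_0)$ is at least as profitable. Otherwise $r_B^p\le\alpha$.

The proof of Lemma 4 uses only that the sets involved are convex and grow with their parameter. Applied to the sets $\{y\in S:d_a(y)\le r\}$, $r\ge0$, it gives an irreducible $T\subseteq B$ with $|T|\le3$ and $r_T=r_B$. Then $s_B$ solves $(Q_T)$, so $s_T=s_B$. Hence $(\alpha_T,s_T)$ captures $B$ with $\alpha_T\le\alpha$, and (1) proves the first claim.

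If $(\alpha,x)$ is efficient and $\alpha>\alpha_0$, then $B\neq\emptyset$ and $\alpha=\alpha_T=r_B^p$. Thus $x$ solves $(Q_B)$, and $x=s_B=s_T$. □

It remains to construct the sites. Call a point *equidistant* for $T$ if all the functions $d_a$, $a\in T$, agree there.

**Theorem 8** *Under the assumptions of this subsection, let $T$ be irreducible.*

1. *If $T=\{a\}$, then $s_T$ is the point of $S$ nearest to $x_a$.*
2. *If $T=\{a,b\}$, then $s_T$ is the unique equidistant point of $S$ with least $d_a$. It equals $(\lambda_ax_a+\lambda_bx_b)/(\lambda_a+\lambda_b)$ or lies on the boundary of $S$.*
3. *If $T=\{a,b,c\}$, then $s_T$ is the only equidistant point in the convex hull of $x_a,x_b,x_c$.*

**Proof.**
Part 1 is immediate, so let $|T|\ge2$.

We start with a classical observation. Let $z$ be an equidistant point in the convex hull of the $x_a$, $a\in T$. For any $y\ne z$, some $a\in T$ has $\langle y-z,x_a-z\rangle\le0$, and so $d_a(y)>d_a(z)$. Thus $z$ is the unique minimiser of $\max_{a\in T}d_a$ over the whole plane. In particular there is at most one such $z$.

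Write $s=s_T$ and $v_a=x_a-s$. For $c\in T$, put $u_c=s_{T\setminus\{c\}}-s$. At the feasible points $s+tu_c$, $0<t\le1$, irreducibility and convexity give $d_a<r_T$ for all $a\in T\setminus\{c\}$. This forces $d_c\ge r_T$ at these points. Letting $t\downarrow0$ yields $d_c(s)=r_T$. Since $c$ was arbitrary, $s$ is equidistant. Expanding the squared distances at the same points now gives

$$\langle u_c,v_c\rangle\le0<\langle u_c,v_a\rangle\qquad(a\in T\setminus\{c\}).\tag{2}$$

The first assertion of part 2 follows because the objective of $(Q_T)$ equals $d_a$ at equidistant points. If $s$ is interior to $S$, it minimises this convex objective over the plane. It is then the equidistant point of the segment $[x_a,x_b]$, which is the point stated.

For part 3, take a nontrivial relation $t_av_a+t_bv_b+t_cv_c=0$. If it had coefficients of both signs, then after relabelling and a possible change of sign we would have $t_c<0$, $t_a>0$ and $t_b\ge0$. Its scalar product with $u_c$ would be positive by (2), which is impossible. So the coefficients may be taken nonnegative, and $s$ lies in the convex hull. □

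With $n=|A|$, a maximal profit solution is thus found by $O(n^3)$ geometric constructions and $O(n^4)$ capture tests. Irreducibility need not be tested. For each $T$ with $1\le|T|\le3$, keep one point $z\in S$ of the kind described, if there is one, and give it the quality $\max\{\alpha_0,\max_{a\in T}d_a(z)^p\}$. Together with $(\alpha_0,x_0)$, these feasible solutions include all of $\mathcal L$.

**Remark 9** Our Theorems 7 and 8 each carry a restriction absent from the corresponding Theorems 9 and 12 of PC, and both restrictions are needed.

At quality $\alpha_0$, an efficient site need not solve any $(Q_T)$. With one consumer and $S=\mathbb R^2$, every $x$ with $d_a(x)^p\le\alpha_0$ gives an efficient solution.

Without irreducibility, an equidistant optimum may lie outside the triangle. For equal $\lambda_a$, locations $(-3,4)$, $(0,5)$, $(3,4)$ and $S$ the closed lower half-plane, the optimum is the origin.
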